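\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}

\newcommand{\MM}{\mathrm{MM}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\mathsf T}}
\DeclareMathOperator{\tr}{tr}

\title{Subcubic Matrix Multiplication from Rank-One Terms and a Few Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2017, Grochow and Moore used a 2-design to write $n \times n$ matrix multiplication as one product of traces plus $n^3-n$ \emph{rank-one terms}, that is, multiplications whose three coefficient matrices all have rank one. They asked whether designs of higher strength could make more terms cancel. Here we show that signed designs of logarithmic strength make almost all of them cancel, if we allow more products of traces and insert constant matrices in them. For every $0<\varepsilon\le 1/2$ and all large $n$, matrix multiplication over $\R$ or $\C$ is a sum of at most $n^\varepsilon$ such products and $n^{3-\delta}$ rank-one terms, where $\delta=\Omega(\varepsilon^2/\log(1/\varepsilon))$. We also prove that $\delta$ cannot exceed $\varepsilon$. It follows that $n^{2+\varepsilon}$ unrestricted multiplications are enough to make the number of rank-one terms truly subcubic, whereas $o(n^2)$ of them leave it at $(1-o(1))n^3$. (Our algorithms do not improve the matrix multiplication exponent.)
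\end{abstract}

\section{Introduction}

An algorithm for multiplying $n\times n$ matrices can be viewed as a way of writing the trilinear form $\MM_n(A,B,C)=\tr ABC$ as a sum of \emph{multiplications} $\tr(XA)\tr(YB)\tr(ZC)$, where $X,Y,Z$ are constant matrices. In the schoolbook algorithm all of these constant matrices have rank one. We call a multiplication of this kind, namely
\[
(u\tp Av)\,(x\tp By)\,(p\tp Cq)
\]
for some vectors $u,v,x,y,p,q$, a \emph{rank-one term}. An algorithm made of rank-one terms alone needs $n^3$ of them.

Six of the seven multiplications in Strassen's algorithm~\cite{strassen} are rank-one terms. Grochow and Moore~\cite{GM16,GM17} explained this algorithm by an identity that holds in every dimension. Let $w_1,\dots,w_s\in\R^n$ be a 2-design, which we scale so that
\begin{equation}\label{eq:design}
\sum_i w_i=0 \quad\text{and}\quad \sum_i w_iw_i\tp=\id \, .
\end{equation}
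Their identity is
\begin{equation}\label{eq:GM}
\tr ABC=\tr A\,\tr B\,\tr C+\sum_{i,j,k\text{ distinct}}
\big(w_i\tp A(w_j-w_i)\big)\big(w_j\tp B(w_k-w_j)\big)\big(w_k\tp C(w_i-w_k)\big) \, .
\end{equation}
The vertices of a regular simplex give $s=n+1$, so one product of traces brings the number of rank-one terms down to $n^3-n$. They asked whether $t$-designs with $t>2$ could produce more cancellation in a construction of this type~\cite[Section~4]{GM17}.

If the only other term is $\tr A\,\tr B\,\tr C$, a known flattening argument shows that they cannot. We therefore allow any product of two or more traces in which each of $A,B,C$ appears once, with constant matrices inserted. That is, a \emph{trace term} is one of
\begin{equation}\label{eq:trace}
\begin{gathered}
\tr(XA)\tr(BYCZ)\, ,\qquad \tr(XB)\tr(CYAZ)\, ,\qquad \tr(XC)\tr(AYBZ)\, ,\\
\tr(XA)\tr(YB)\tr(ZC)\, .
\end{gathered}
\end{equation}
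We say that the first three have type $A$, $B$, and $C$ respectively. Each trace term costs at most $n^2$ multiplications. Terms like these are familiar from the polarized Cayley--Hamilton identity for $2\times2$ matrices,
\[
\tr ABC+\tr BAC=\tr A\,\tr BC+\tr B\,\tr CA+\tr C\,\tr AB-\tr A\,\tr B\,\tr C \, .
\]

Let $r(n,k)$ be the smallest $r$ such that $\MM_n$ is a sum, over $\C$, of at most $k$ trace terms and $r$ rank-one terms. Then $r(n,0)=n^3$ and $r(n,1)=n^3-n$. In this paper we show that $r(n,k)$ becomes truly subcubic exactly when $k$ grows as a power of $n$, however small that power is.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that, for every $0<\varepsilon\le 1/2$ and all sufficiently large $n$,
\[
\tfrac15\, n^{3-\varepsilon}\;\le\; r(n,n^\varepsilon)\;\le\; n^{3-c\,\varepsilon^2/\log(1/\varepsilon)} \, .
\]
The upper bound is achieved with real coefficients.
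\end{theorem}

If we forget the special form of the trace terms and just count their multiplications, we obtain a sharp threshold for the exponent of that count.

\begin{corollary}\label{cor:threshold}
For every $\varepsilon>0$ there is a $\delta>0$ such that, for all large $n$, the form $\MM_n$ is the sum of a tensor of rank at most $n^{2+\varepsilon}$ and at most $n^{3-\delta}$ rank-one terms. If the first summand has rank $o(n^2)$ instead, then $(1-o(1))n^3$ rank-one terms are necessary.
\end{corollary}

The construction has three ingredients. The simplex gives two identities with about $n^3/2$ rank-one terms each, in which $\tr ABC$ is accompanied by $\pm(\tr A\,\tr BC+\tr A\tp BC)$. Averaging Kronecker products of these identities over a signed design on the hypercube cancels all the low-degree mixed terms. Finally, we remove the transposes with Strassen's algorithm, applied to individual row and column indices so that it produces only rank-one terms.

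This gives a positive answer to a relaxed form of Grochow and Moore's question. Their designs are unweighted sets of unit vectors, while ours have weights of both signs, and we use more than one trace term. The constant $c$ in our proof is very small, and we have not tried to optimize it.

\subsection{Other ways of saving rank-one terms}

The best bound we can extract from earlier results comes from combining~\eqref{eq:GM} with a fast algorithm. Write $n=ld$, and apply~\eqref{eq:GM} to $l\times l$ matrices whose entries are $d\times d$ blocks. Use the schoolbook method on the $l^3-l$ rank-one block products, and the $d^{9/4+o(1)}$ algorithm of~\cite{openai} on the remaining one. This leaves $n^3-nd^2$ rank-one terms. With $n^\kappa$ unrestricted multiplications, we thus save $n^{1+8\kappa/9-o(1)}$ rank-one terms, which is a vanishing fraction of $n^3$ for every $\kappa<9/4$.

Corollary~\ref{cor:threshold} saves all but a polynomially small fraction for every $\kappa>2$. Recent preprints assert that the matrix multiplication exponent is exactly $9/4$ (see, e.g.,~\cite[Proposition~6.5]{anand}). We do not use this. If it holds, then for $\varepsilon<1/4$ the unrestricted part of our algorithm is polynomially too small to multiply matrices by itself.

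Trilinear aggregation~\cite{pan,SZ} also combines a cubic main part with a quadratic number of corrections, and reaches $n^3/3+O(n^2)$ multiplications. However, the coefficient matrices in its main part have rank greater than one.

\subsection{Related work}

Several of our tools are borrowed. The flattening in Section~\ref{sec:traces}, and with it the second half of Corollary~\ref{cor:threshold}, is known; it appears for instance in Tomar's work on $3\times3$ matrices~\cite{tomar}. The identity in Theorem~\ref{thm:half} with the plus sign is a polarized form of Mysovskikh's cubature formula on the vertices and edge midpoints of a simplex~\cite{mysovskikh}. It saves a factor of two in much the same way as the algorithms of Winograd~\cite{winograd} and of Solomonik and Demmel~\cite{SD}. Using Strassen's algorithm on a triangle inside a larger network of Kronecker deltas is standard in the study of graph tensors~\cite{CZ}.

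Our design on the hypercube has the same kind of support as Lee's power sum decompositions of elementary symmetric polynomials~\cite{lee}. Its use here resembles the low-rank matrices on generalized Kneser graphs in~\cite{haviv}. Finally, Hrube\v{s}'s subquadratic sum-of-squares formulas~\cite{hrubes}, and recent work on restricted partition rank~\cite{cuts}, split products of Kronecker deltas into pieces that have low rank in different flattenings. We need more than that, since our remainder must be a short sum of terms that factor over all six indices.

\section{Traces, flattenings, and designs}\label{sec:traces}

By a \emph{form of size $N$} we mean a trilinear form in three $N\times N$ matrices. Its coefficients are indexed by the monomials $A_{aa'}B_{bb'}C_{cc'}$, so they make up an array with six indices. A rank-one term is an array that is a product of six functions, one of each index.

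We start with the lower bounds. The \emph{flattening} of a form is the matrix obtained by taking $(a,b,b')$ as the row index and $(a',c,c')$ as the column index. Equivalently, we put $A=xy\tp$ and regard the form as bilinear in $x\otimes B$ and $y\otimes C$. The flattening of $\MM_n$ is a permutation matrix, and has rank $n^3$. That of $\tr(XA)\tr(YB)\tr(ZC)$ has rank at most that of $X$. So if $\MM_n$ is a sum of $r$ rank-one terms and $k$ arbitrary multiplications, then
\begin{equation}\label{eq:flat}
r\ge n^3-kn \, .
\end{equation}

Trace terms of types $B$ and $C$ also have flattenings of rank at most $n$, since for $A=xy\tp$ they equal
\[
\sum_{i=1}^n \big[\tr(XB)\,(Yx)_i\big]\big[(y\tp ZC)_i\big]
\quad\text{and}\quad
\sum_{i=1}^n \big[(YBZx)_i\big]\big[\tr(XC)\,y_i\big] \, .
\]
Since we may rotate the roles of $A,B,C$, a single trace term of any kind saves at most $n$ rank-one terms. Thus~\eqref{eq:GM} is optimal for $k=1$. When all three types are present, we have to dispose of one of them first.

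\begin{theorem}\label{thm:lower}
For all integers $n,k\ge1$ we have $r(n,k)\ge n^3/(4k)-2n^2$.
\end{theorem}

\begin{proof}
We may assume $k\le n$, as otherwise the bound is negative. Take a decomposition with at most $k$ trace terms and $r$ rank-one terms. Let $\tr(X_1A),\tr(X_2A),\dots$ be the first factors of its terms of type $A$. Choose a subspace $V\subseteq\C^n$ of dimension $\lfloor n/(2k)\rfloor$, and let
\[
V'=\{\,y : y\tp X_ix=0\text{ for all $i$ and all $x\in V$}\,\} \, .
\]
Then $\dim V'\ge n/2$. Restrict $A$ to the span of the matrices $xy\tp$ with $x\in V$ and $y\in V'$. All the terms of type $A$ vanish.

The form $\MM_n$ becomes $y\tp BCx$. Its flattening is a Kronecker product of three matrices, which pair $x$ with the column index of $C$, the row index of $B$ with $y$, and the column index of $B$ with the row index of $C$. It therefore has rank $\dim V\cdot\dim V'\cdot n$. Each remaining trace term contributes at most $n$ to this rank, and each rank-one term at most $1$. Hence
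\[
r+kn\ge\Big(\frac n{2k}-1\Big)\frac{n^2}2 \, ,
\]
and the bound follows from $kn\le n^2$.
\end{proof}

This proves the lower bound in Theorem~\ref{thm:main}. For the upper bound, we use the following seven forms, which we call \emph{letters}. Each is a product of three Kronecker deltas.
\begin{gather*}
\MM=\tr ABC:\quad \delta_{a'b}\,\delta_{b'c}\,\delta_{c'a}\\[2pt]
\begin{array}{ll@{\qquad\quad}ll}
T_A=\tr A\,\tr BC: & \delta_{aa'}\,\delta_{b'c}\,\delta_{c'b} & U_A=\tr A\tp BC: & \delta_{ab}\,\delta_{b'c}\,\delta_{c'a'}\\[2pt]
T_B=\tr B\,\tr CA: & \delta_{bb'}\,\delta_{c'a}\,\delta_{a'c} & U_B=\tr B\tp CA: & \delta_{bc}\,\delta_{c'a}\,\delta_{a'b'}\\[2pt]
T_C=\tr C\,\tr AB: & \delta_{cc'}\,\delta_{a'b}\,\delta_{b'a} & U_C=\tr C\tp AB: & \delta_{ca}\,\delta_{a'b}\,\delta_{b'c'}
\end{array}
\end{gather*}
For $J\in\{A,B,C\}$ we put $H_J=T_J+U_J$. We write $T_J(N)$, $U_J(N)$, and $H_J(N)$ when we need to specify the size.

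The Kronecker product of two forms is defined by
\[
(F\boxtimes G)(A\otimes A',B\otimes B',C\otimes C')=F(A,B,C)\,G(A',B',C') \, .
\]
The product of two copies of the same letter, of sizes $N$ and $N'$, is that letter in size $NN'$. A \emph{word} is a Kronecker product of letters. Reordering the factors of a Kronecker product conjugates $A,B,C$ by a permutation matrix. This preserves rank-one terms and trace terms, so we may reorder freely when counting them.

For a form $F$ of size $N$, define its \emph{cost} $\rho(F)$ to be the smallest number of real rank-one terms that sum to $F$, divided by $N^3$. All forms from now on are real. Multiplying by a scalar does not increase the cost, every word has cost at most $1$, and
\[
\rho(F+G)\le\rho(F)+\rho(G)\, ,\qquad \rho(F\boxtimes G)\le\rho(F)\,\rho(G) \, .
\]

The next theorem obtains two further identities from the design in~\eqref{eq:GM}.

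\begin{theorem}\label{thm:half}
For every $m\ge1$, every $J\in\{A,B,C\}$, and either sign $\chi=\pm1$,
\[
\rho\big(\MM_m+\chi H_J(m)\big)\le\frac{(m+1)(m+2)}{2m^2}\le\frac{e^{3/m}}2 \, .
\]
Consequently $\rho(H_J(m))\le e^{3/m}$.
\end{theorem}

\begin{proof}
By symmetry we may take $J=A$. Let $w_1,\dots,w_s\in\R^m$ satisfy~\eqref{eq:design} with $s=m+1$, and put $p_{ij}=w_i+w_j$ and $q_{ij}=w_i+\chi w_j$. We claim that for all matrices $A$ and $M$,
\begin{equation}\label{eq:half}
\tr AM+\chi\big(\tr A\,\tr M+\tr A\tp M\big)
=\frac12\sum_{i,j}(p_{ij}\tp Aq_{ij})(q_{ij}\tp Mp_{ij})-s\sum_i(w_i\tp Aw_i)(w_i\tp Mw_i) \, .
\end{equation}
Expand the summand of the double sum into $16$ terms, by choosing $w_i$ or $w_j$ from each of its four vectors in turn. In eight of these terms one of the indices occurs exactly once, and they sum to zero since $\sum_iw_i=0$. The patterns $iiii$ and $jjjj$ cancel the last sum in~\eqref{eq:half}. Since $\sum_iw_iw_i\tp=\id$, the remaining six patterns sum as follows:
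\[
ijji,\ jiij:\ \ \tr AM\, ,\qquad
iijj,\ jjii:\ \ \chi\tr A\,\tr M\, ,\qquad
ijij,\ jiji:\ \ \chi\tr A\tp M \, .
\]
This proves~\eqref{eq:half}.

The summands for $(i,j)$ and $(j,i)$ are equal, and those with $i=j$ are multiples of the summands of the last sum. So the right-hand side has at most $\binom s2+s=(m+1)(m+2)/2$ terms. Now put $M=BC$. Since $q\tp BCp=\sum_k(q\tp Be_k)(e_k\tp Cp)$, each of these is a sum of $m$ rank-one terms. This gives the first bound. The second follows because $H_J$ is half the difference of $\MM+H_J$ and $\MM-H_J$.
\end{proof}

For example, if $A$ is symmetric then $\tr A\tp BC=\tr ABC$, and~\eqref{eq:half} with $\chi=1$ computes $\tr ABC$ with one trace term and about $n^3/2$ rank-one terms. For general $A$ the obstacle is $U_A$, which is just as hard as $\MM$. However, it becomes cheaper in a Kronecker product with suitable other letters.

\begin{lemma}\label{lem:triangle}
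Let $K$ be a power of two, and let all letters have size $K$. Then for each $J\in\{A,B,C\}$,
\[
\rho(\MM\boxtimes T_J\boxtimes U_J)\le K^{-1/6}
\quad\text{and}\quad
\rho(U_A\boxtimes U_B\boxtimes U_C)\le K^{-1/6} \, .
\]
\end{lemma}

\begin{proof}
By symmetry we may take $J=A$. Each of the two words has size $K^3$. Each of its six indices consists of three subindices with $K$ values, and the word is a product of nine deltas that pair up these subindices. Three of the deltas form a triangle: they are $\delta_{a'b},\delta_{aa'},\delta_{ab}$ in the first word, and $\delta_{ab},\delta_{bc},\delta_{ca}$ in the second.

The product of these three deltas is the tensor of $K\times K$ matrix multiplication, whose three tensor factors belong to the three indices at the corners of the triangle. If $K=2^j$, Strassen's algorithm writes it as a sum of $7^j$ products of three functions, one of each of those indices. Expand each of the other six deltas into $K$ terms in the usual way. We obtain $7^jK^6$ terms, each of which factors over all six indices. The cost is therefore at most $(7/8)^j$, and $(7/8)^6<1/2$.
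\end{proof}

\section{Generalizations to higher strength from the hypercube}

Averaging the two identities of Theorem~\ref{thm:half} cancels $H_J$, but it also uses up the factor of two that we gained. In an $L$-fold Kronecker product there are $2^L$ choices of signs. In this section we average over an exponentially small fraction of them.

For $\chi\in\{\pm1\}^L$ and $S\subseteq\{1,\dots,L\}$, write $\chi^S=\prod_{l\in S}\chi_l$. A \emph{signed $t$-design} on the hypercube is a function $\mu\colon\{\pm1\}^L\to\R$ such that
\[
\sum_\chi\mu(\chi)=1\quad\text{and}\quad\sum_\chi\mu(\chi)\,\chi^S=0\ \text{ whenever }1\le|S|\le t \, .
\]
In other words, $\mu$ computes the mean over the hypercube of every polynomial of degree at most $t$. We call $t$ its strength, and the number of points in its support its size.

\begin{lemma}\label{lem:cube}
For every integer $0\le d\le L/2$ there is a signed $(2d+1)$-design of size at most $2\sum_{i\le d}\binom Li$.
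\end{lemma}

\begin{proof}
Let $z(\chi)=(\chi_1+\dots+\chi_L)^2$. For $0\le i\le d$, let $\mu_i$ be the uniform distribution on the points with exactly $i$ or exactly $L-i$ negative coordinates. On these points $z=(L-2i)^2$, and these $d+1$ values are distinct. By Lagrange interpolation there are real numbers $\lambda_i$ such that $\mu=\sum_i\lambda_i\mu_i$ computes the mean of every polynomial in $z$ of degree at most $d$.

Both $\mu$ and the uniform distribution are invariant under permutations of the coordinates and under $\chi\mapsto-\chi$. So to compare them on a polynomial of degree at most $2d+1$, we may first average it over these symmetries. Averaging over permutations gives, on the hypercube, a polynomial in $\chi_1+\dots+\chi_L$ of degree at most $2d+1$~\cite{MP}. Averaging over the sign leaves its even part, which is a polynomial in $z$ of degree at most $d$.
\end{proof}

This size is optimal up to a factor of two, by Rao's argument~\cite{rao}. Indeed, the matrix with entries $\sum_\chi\mu(\chi)\chi^S\chi^{S'}$, where $|S|,|S'|\le d$, is an identity matrix, and its rank is at most the size of $\mu$.

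Let $H_J^S$ denote the $L$-fold Kronecker product that has $H_J(m)$ in the positions in $S$ and $\MM_m$ in the others.

\begin{corollary}\label{cor:cancel}
Let $0<\gamma<1$, $m\ge12/\gamma^2$, and $L\ge1$. For each $J\in\{A,B,C\}$ there are real numbers $c_S$ and a form $R$ such that
\[
\MM_{m^L}=R+\sum_{|S|>(1-\gamma)L}c_S\,H_J^S
\qquad\text{and}\qquad
\rho(R)\le2e^{-\gamma^2L/4} \, .
\]
\end{corollary}

\begin{proof}
Let $\mu$ be the design of Lemma~\ref{lem:cube} with $d=\lfloor(1-\gamma)L/2\rfloor$, and put
\[
R=\sum_\chi\mu(\chi)\,(\MM_m+\chi_1H_J)\boxtimes\dots\boxtimes(\MM_m+\chi_LH_J)
=\sum_S\Big(\sum_\chi\mu(\chi)\chi^S\Big)H_J^S \, .
\]
The term with $S=\emptyset$ is $\MM_{m^L}$. Every other nonzero term has $|S|\ge2d+2>(1-\gamma)L$. By Hoeffding's inequality, $\mu$ has size at most $2\cdot2^Le^{-\gamma^2L/2}$. By Theorem~\ref{thm:half}, each of its points contributes at most $2^{-L}e^{3L/m}\le2^{-L}e^{\gamma^2L/4}$ to the cost of $R$.
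\end{proof}

When we expand $H_J^S$ into words, those that consist almost entirely of the letter $T_J$ are short sums of trace terms. We would like to apply Lemma~\ref{lem:triangle} to the rest, and for this we need the other two sides of a triangle. We obtain them by first applying Corollary~\ref{cor:cancel} to two small Kronecker factors. The words that appear there determine which $J$ we use on the large factor.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $g$ be the power of two with $35/\varepsilon\le g<70/\varepsilon$, and let $m=g^{30}$. For an integer $\ell\ge1$, put
\[
h=16g\ell\, ,\qquad L=gh\, ,\qquad K=m^h \, .
\]
We first treat the size $n=K^{g+9}$. This equals $\beta^\ell$, where $\beta=m^{16g(g+9)}$ depends only on $\varepsilon$. Since $m^L=K^g$, we have
\begin{equation}\label{eq:split}
\MM_n=\MM_{K^4}\boxtimes\MM_{K^4}\boxtimes\MM_K\boxtimes\MM_{m^L} \, .
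\end{equation}

\medskip\noindent\emph{The small factors.}
We have $K^4=(m^{64g})^\ell$. Apply Corollary~\ref{cor:cancel} with $\gamma=1/2$ and $\ell$ factors of size $m^{64g}$, once with $J=B$ and once with $J=C$. This gives
\[
\MM_{K^4}=R_B+G_B=R_C+G_C\, ,\qquad \rho(R_B),\,\rho(R_C)\le2e^{-\ell/16} \, .
\]
Here $G_J$ is a linear combination of at most $3^\ell$ words in the letters $\MM,T_J,U_J$. In each of them more than half of the $\ell$ letters are $T_J$ or $U_J$, so one of these two letters occurs more than $\ell/4$ times. All sizes are powers of two, so the word has $T_J(K)$ or $U_J(K)$ as a Kronecker factor.

Replace the first two factors of~\eqref{eq:split} by $G_B\boxtimes G_C$. Since
\[
\MM_{K^4}\boxtimes\MM_{K^4}-G_B\boxtimes G_C=R_B\boxtimes\MM_{K^4}+\MM_{K^4}\boxtimes R_C-R_B\boxtimes R_C \, ,
\]
this changes $\MM_n$ by a form of cost at most $8e^{-\ell/16}$. What remains is a linear combination of at most $9^\ell$ forms $W\boxtimes\MM_{m^L}$, where $W=W_B\boxtimes W_C\boxtimes\MM_K$ and $W_J$ is a word of $G_J$.

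For each such $W$ we choose $J$ as follows.
\begin{itemize}
\item If $W_B$ has the factor $T_B(K)$, let $J=B$.
\item Otherwise, if $W_C$ has the factor $T_C(K)$, let $J=C$.
\item Otherwise $W$ has the factor $U_B(K)\boxtimes U_C(K)$, and we let $J=A$.
\end{itemize}
In all three cases Lemma~\ref{lem:triangle} gives
\begin{equation}\label{eq:cheap}
\rho\big(W\boxtimes U_J(K)\big)\le K^{-1/6}=g^{-5h} \, .
\end{equation}

\medskip\noindent\emph{The large factor.}
Fix $W$, and apply Cor\-ol\-lary~\ref{cor:cancel} to $\MM_{m^L}$ with the corresponding $J$ and with $\gamma=1/g$. Since $\gamma L=h$ and $\gamma^2L/4=4\ell$, we get
\[
W\boxtimes\MM_{m^L}=W\boxtimes R+\sum_{|S|>L-h}c_S\,W\boxtimes H_J^S\, ,\qquad\rho(W\boxtimes R)\le2e^{-4\ell} \, .
\]
The number of sets $S$ is at most
\[
\sum_{i\le h}\binom Li\le(eL/h)^h=(eg)^h\le g^{2h} \, .
\]
For each $S$, expand the factors $H_J=T_J+U_J$ of $H_J^S$ one at a time from left to right, and stop expanding a term as soon as it contains $h$ factors $U_J$. Call a resulting term \emph{stopped} if it has $h$ factors $U_J$, and \emph{finished} otherwise. For a given $S$, each term is determined by the positions of its at most $h$ factors $U_J$. So over all $S$ there are at most $g^{4h}$ terms.

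In a stopped term, the $h$ factors $U_J(m)$ make up $U_J(K)$. Every other factor is $\MM_m$, $T_J(m)$, or $H_J(m)$, and has cost at most $e^{3/m}$. By~\eqref{eq:cheap}, the stopped terms multiplied by $W$ have total cost at most
\[
g^{4h}\cdot e^{3L/m}\cdot g^{-5h}\le(e/g)^h\le e^{-h}\le e^{-4\ell} \, ,
\]
where we used $3g\le m$ and $g\ge e^2$.

A finished term is a word with fewer than $h$ letters $\MM_m$ and fewer than $h$ letters $U_J(m)$, and all its other letters are $T_J(m)$. Since $W$ has size $K^9$, the product of $W$ with a finished term is $T_J(N)\boxtimes W'$ for some $N$ and some word $W'$ of size at most $K^{11}$. Expand $W'$ into at most $K^{33}$ rank-one terms. Each of them gives a single trace term. Indeed, for $J=A$ the Kronecker product of $T_A(N)$ with $(u\tp Av)(x\tp By)(p\tp Cq)$ is $\tr(XA)\tr(BYCZ)$, where
\[
X=\id\otimes vu\tp\, ,\qquad Y=\id\otimes yp\tp\, ,\qquad Z=\id\otimes qx\tp \, ,
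\]
and the other two types are symmetric.

\medskip\noindent\emph{The totals.}
Summing over $W$, the number of trace terms is at most
\[
9^\ell\, g^{4h}\,K^{33}\le g^{5h}K^{33}\le K^{34}\le n^{34/g} \, .
\]
Everything else has total cost at most
\[
8e^{-\ell/16}+9^\ell\cdot3e^{-4\ell}\le11e^{-\ell/16}=11\,n^{-\delta_0}\, ,
\qquad\text{where}\quad
\delta_0=\frac1{16\ln\beta}=\frac1{7680\,g(g+9)\ln g} \, .
\]

For general $n$, pad the matrices with zeros up to the next power of $\beta$. Restricting $A,B,C$ to their upper left corners takes rank-one terms to rank-one terms and trace terms to trace terms. So $\MM_n$ is a sum of at most $(\beta n)^{34/g}$ trace terms and $11(\beta n)^{3-\delta_0}$ rank-one terms. For large $n$ these numbers are at most $n^\varepsilon$ and $n^{3-\delta_0/2}$. Since $g<70/\varepsilon$, we have $\delta_0=\Omega(\varepsilon^2/\log(1/\varepsilon))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
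We may assume $\varepsilon\le1/2$. Since $\tr(BYCZ)=\sum_{i,j}B_{ij}(YCZ)_{ji}$, every trace term has tensor rank at most $n^2$. The first statement now follows from Theorem~\ref{thm:main}, and the second from~\eqref{eq:flat}.
\end{proof}

\section{Future directions}

\paragraph{Linear or quadratic?}
With $n^\varepsilon$ trace terms, the best possible saving in the exponent lies between $\Omega(\varepsilon^2/\log(1/\varepsilon))$ and $\varepsilon$. We have not closed this gap. The square comes from the binomial tail in Corollary~\ref{cor:cancel}, and Rao's bound shows that substituting a smaller design on the hypercube will not remove it.

\begin{question}
Is there a constant $c'>0$ such that $r(n,n^\varepsilon)\le n^{3-c'\varepsilon}$ for every small $\varepsilon>0$ and all large $n$?
\end{question}

\paragraph{A bounded number of traces?}
For fixed $k$, Theorem~\ref{thm:lower} shows that $r(n,k)=\Theta(n^3)$, but it leaves room for the leading constant to decay like $1/k$. Our construction says nothing in this range.

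\begin{question}
Does $\limsup_{n\to\infty}r(n,k)/n^3$ tend to zero as $k\to\infty$?
\end{question}

\paragraph{Other coefficients?}
The lower bounds hold over every field. The upper bound uses the fact that $1\ne-1$, and Lemma~\ref{lem:cube} interpolates at a number of points that grows with $n$.

\begin{question}
Does Theorem~\ref{thm:main} hold with integer coefficients, and hence over every commutative ring?
\end{question}

\end{document}
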